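# Trace Reconstruction with Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In trace reconstruction, a string $x\in[\sigma]^n$ must be recovered from random subsequences, each formed by deleting every character independently with constant probability $p$. McGregor, Price, and Vorotnikova (ESA 2014) showed, for small $p$ and a logarithmic alphabet, that a uniformly random string is about as hard as a worst-case string of logarithmic length. We show how this relationship degrades when $x$ is only $k$-wise independent and the required success probability is $9/10$.

For constant $k\ge2$ and $n^{1/k}\le\sigma\le n^{1/(k-1)}$, the corresponding worst-case length is $n/\sigma^{k-1}$, up to polylogarithmic factors. With a recent worst-case lower bound, this gives a sharp threshold: $\Theta(\log n)$ traces are needed when $\sigma\ge n^{1/(k-1)}$, and superpolynomially many when $\sigma\le n^{1/(k-1)-\varepsilon}$. For polylogarithmic $\sigma\ge\log^4n$ and any $k\ge2$, the corresponding length is $n^{1/(\lfloor k/2\rfloor+1)}$, up to polylogarithmic factors in the length and a polynomial in the number of traces. The lower bound in this last result also holds for binary strings. Our upper bounds concern the number of traces, not running time.

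## 1 Introduction

A *trace* of a string $x\in[\sigma]^n$ is the subsequence left after each character is deleted independently with probability $p$. The trace reconstruction problem asks how many independent traces are needed to recover $x$. For constant $p$, the answer depends heavily on where $x$ comes from: an arbitrary string can need superpolynomially many traces, while a uniformly random string needs only $n^{o(1)}$.

McGregor, Price, and Vorotnikova [11] related the two cases. For small $p$ and $\sigma=\Theta(\log n)$, they cut the traces of a random string into traces of pieces of length $O(\log n)$. Their analysis examines only $O(\log n)$ characters at a time, so it needs only $O(\log n)$-wise independence. This suggests two questions: a) how far can the independence be reduced before a subpolynomial bound becomes impossible, and b) can a larger alphabet make up for less independence?

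These questions arise whenever data is scrambled before it is stored. Adding a $k$-wise independent mask to an arbitrary message produces a $k$-wise independent string, and one would like average-case guarantees to apply to it. Our hard instances have exactly this form.

**Previous Work.** Batu et al. [1] studied both random and arbitrary strings. For random binary strings and small constant $p$, Holenstein et al. [9] gave a polynomial bound. After [11], subpolynomial bounds for the binary alphabet were proved by Peres and Zhai [17] and Holden et al. [8], and Rubinstein [18] reduced the average case to a shifted version of the worst case. Holden and Lyons [7] and Chase [4] improved the lower bounds.

For arbitrary strings, Burudgunte, Valiant, and Wang [3] recently proved a quasipolynomial upper bound. Preprints by OpenAI give the explicit upper bound that we use [15] and a superpolynomial lower bound [14].

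The work closest to ours is by Cheraghchi et al. [6], who build codes for trace reconstruction from almost $O(\log n)$-wise independent strings. Chen et al. [5] study a different intermediate model, in which an arbitrary string is randomly perturbed. For $k=o(\log n)$, we know of no bounds other than the lower bounds inherited from random strings and the upper bounds inherited from arbitrary strings.

**Our Results.** Fix any $p\in(0,1)$. Let $f(n)$ be the number of traces needed for an arbitrary binary string of length $n$. Let $g_k(n,p,\sigma)$ be the number needed to recover a $k$-wise independent string with probability $9/10$.

Our first result concerns constant $k\ge2$ and $n^{1/k}\le\sigma\le n^{1/(k-1)}$. With $L=n/\sigma^{k-1}$, we show that
$$f(\lfloor L/2^k\rfloor)\;\le\; g_k(n,p,\sigma)\;\le\; O(Nf(N)\log n),\qquad N=O(L\operatorname{polylog}(2L)).$$
Since $f$ is superpolynomial, the factor $N$ is of lower order. We also find that $\Theta(\log n)$ traces are needed whenever $\sigma=\Omega(n^{1/(k-1)})$, whereas $n^{\Omega(\log\log n)}$ are needed whenever $\sigma\le n^{1/(k-1)-\varepsilon}$.

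Our second result concerns $\log^4n\le\sigma\le\operatorname{polylog}n$ and any $k\ge2$. With $\ell=n^{1/(\lfloor k/2\rfloor+1)}$, we show that
$$f(\ell/\operatorname{polylog}n)\;\le\; g_k(n,p,\sigma)\;\le\; f(\ell\operatorname{polylog}n)^{O(1)} .$$
The lower bound also holds for smaller alphabets, including the binary one. It shows that the bound $\exp(\sqrt{\log n}\operatorname{poly}(\log\log n))$ of [11] cannot be extended to $k\le\log^{1/2-\varepsilon}n$, and that even a polynomial bound is impossible for $k=o(\log\log n)$.

The main difficulty is to show that the lower bounds are tight. A $k$-wise independent string can contain long repeats, so similar pieces of two traces need not come from the same place. We instead cut each trace greedily against a guessed word. We then certify that all traces were cut consistently by deleting further characters and checking that the cut is stable.

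Two ranges remain open. For constant $k$ and alphabets between polylogarithmic size and $n^{1/k}$, we determine the exponent of the worst-case length only within a factor of two. For $\sigma<\log^4n$, we have no matching upper bound.

## 2 Preliminaries and Terminology

Throughout, $p\in(0,1)$ is a known constant, $\rho=1-p$, and logarithms are natural. Implicit constants may depend on $p$. We write a trace as $x_T$, where $T\subseteq[n]$ contains each position independently with probability $\rho$.

A distribution on $[\sigma]^n$ is *$k$-wise independent* if any $k$ or fewer characters are independent and uniform. We define $g_k(n,p,\sigma)$ as the least $m$ for which one algorithm, given $m$ traces, recovers $x$ with probability at least $9/10$ under every such distribution. The probability is over both $x$ and the traces. Our lower bounds hold even if the algorithm knows the distribution.

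We define $f(n)$ as the least $m$ for which a randomized algorithm recovers every $x\in\{0,1\}^n$ from $m$ traces with probability at least $2/3$. Note that $f(0)=0$. The function $f$ is nondecreasing, since traces of known padding can be simulated.

**Theorem 1 ([14, 15]).** *For constant $p\in(0,1)$, $f(n)\ge n^{\Omega(\log\log n)}$ and $\log f(n)=O(\log^3n\,(\log\log n)^6)$.*

Our reductions use only two facts about $f$: that $f(n)=\Omega(n)$, which already follows from [11, Corollary 1], and that $\log f(n)=o(\log^4n)$. Any quasipolynomial bound, such as that of [3], would serve with larger powers of the logarithm. The full strength of Theorem 1 is used only to turn the reductions into explicit bounds.

We will need to reconstruct strings whose length is unknown.

**Lemma 1.** *For each $N\ge1$ there is an algorithm $\mathcal A_N$ that takes $m_N=O(f(N))$ traces of any binary string $w$. With probability at least $9/10$, it outputs $w$ if $|w|\le N$ and $\bot$ otherwise. Consequently, the trace distributions of distinct strings of length at most $N$ are at total variation distance at least $0.8/m_N$.*

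*Proof.* Take $h=\lceil100(N+1)/\rho\rceil$ traces, divide their total length by $\rho h$, and round. If $|w|\le N+1$, the variance before rounding is at most $1/100$, so the result is $|w|$ with probability at least $19/20$. By monotonicity, for longer $w$ the result exceeds $N$ with at least this probability.

If the result exceeds $N$, output $\bot$. Otherwise pad to length $N$ and take the majority of a constant number of runs of an optimal algorithm. The last claim holds because total variation distance is subadditive over independent samples. □

Both of our algorithms recover $x$ from left to right and, as in [11, Lemma 1], work with two letters at a time. The *projection* of a string to $\{a,b\}$ is obtained by erasing all other letters. Given $x_1\dots x_i$, we hold a contest for each pair $\{a,b\}$ with two properties:

1. If a winner is declared, it is whichever of $a,b$ occurs first after position $i$.
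2. A winner is declared whenever $x_{i+1}\in\{a,b\}$.

Then $x_{i+1}$ is the only letter that wins all its contests. We consider only letters that appear in some trace. With $C\log n$ traces, for a large constant $C$, these are with high probability exactly the letters of $x$. There are at most $n$ of them.

**Notation.** We write $x_{(s,t]}=x_{s+1}\dots x_t$ and $x_{\le s}=x_{(0,s]}$. An $h$-substring consists of $h$ consecutive characters. Let $\Lambda(d)$ be the length of the longest substring of $x$ with at most $d$ distinct letters, and put
$$q=1-\rho^2,\qquad \eta(D)=\sum_{d\ge D}\Lambda(d)\,q^d .$$

## 3 Large Alphabets

In this section $k$ is constant, and implicit constants may depend on it. We prove the following result.

**Theorem 2.** *Fix $k\ge2$ and $p\in(0,1)$, and let $L=\max\{2,\lceil n/\sigma^{k-1}\rceil\}$. For every $\sigma\ge2$,*
$$f\Big(\Big\lfloor 2^{-k}\min\big\{n/\sigma^{k-1},\,(n\sigma)^{1/(k+1)}\big\}\Big\rfloor\Big)\;\le\; g_k(n,p,\sigma)\;\le\;O(Nf(N)\log n),$$
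*where $N=O(L\log^{4k+8}L)$. When $\sigma\ge n^{1/k}$, the minimum equals $n/\sigma^{k-1}$.*

### 3.1 Warmup: Cutting Inside a Known Prefix

To *cut* a trace with a word $v$ is to split it after its longest prefix that is a subsequence of $v$. Let $e_v(T)$ be the least $t$ such that $x_{T\cap[t]}$ is not a subsequence of $v$, or $n+1$ if there is no such $t$. The characters before the cut are then exactly those from positions less than $e_v(T)$. Three properties follow from the definition:

- If $R\subseteq T$, then $e_v(R)\ge e_v(T)$.
- If $x_{\le s}$ is a prefix of $v$, then $e_v(T)>s$.
- For $t\le n$, the event $e_v(T)=t$ depends only on $T\cap[t]$ and implies $t\in T$.

Greedy matching was used to align traces of random strings in [17]. The following estimate holds for every string.

**Lemma 2.** *Suppose $x_{(s,t]}$ has at least $D\ge1$ distinct letters, and let $v=x_{\le s}$. If $T$ contains each position independently with probability at least $\rho^2$, then $e_v(T)\in(s,t]$ with probability at least $1-\eta(D)$.*

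*Proof.* We always have $e_v(T)>s$. Suppose $e_v(T)>t$, and let $\phi:T\cap[t]\to[s]$ be the leftmost embedding of $x_{T\cap[t]}$ in $x$. The identity is also an embedding, so $\phi(j)\le j$ for all $j$. Let $u\le s$ be the largest fixed point of $\phi$, or $0$ if there is none.

Every $j\in T\cap(u,t]$ satisfies $u<\phi(j)<j$, so $j$ is not the first occurrence of its letter in $(u,t]$. Hence, if $x_{(u,t]}$ has $d$ distinct letters, $T$ misses all $d$ first occurrences. For fixed $u$ this has probability at most $q^d$. Now take a union bound over $u\le s$. Each such $u$ has $d\ge D$, and at most $\Lambda(d)$ choices of $u$ give the same $d$. □

### 3.2 Reduction to Short Strings

**Definition 1.** *A* gap *for $\{a,b\}$ is a substring that avoids $a$ and $b$ and has at least $D$ distinct letters. A string is* $(D,W)$-separable *if each of its $W$-substrings contains a gap for every pair of letters.*

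**Basic Idea.** A cut that falls anywhere inside a gap is exact for the projection to $\{a,b\}$. Lemma 2 therefore gives an exact cut to the left of position $i$.

To cut on the right, we must guess how $x$ continues. A wrong guess $v$ may cut different traces in different places, and the resulting pieces need not be traces of any single string. We detect such guesses with the following test.

Given $x_T$, delete each of its characters again with probability $p$. This produces $x_R$, where $R=T\cap S$ and $S$ is an independent copy of $T$. Cut both strings with $v$. Raise an *alarm* if $x_T$ has an $a$ or a $b$ between the two cuts, that is, at a position in $[e_v(T),e_v(R))$. This can be checked without knowing $x$ or $T$.

**Lemma 3.** *Fix $x$, $v$, and $\{a,b\}$, and let $\alpha$ be the probability of an alarm. Let $P$ be the set of positions of $a$ and $b$ in $x$, and let $G(T)=|P\cap[1,e_v(T))|$. Then there is an integer $\gamma$ with $\Pr[G(T)\ne\gamma]\le4\alpha/\rho$.*

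*Proof.* Condition on $R$, on $e=e_v(T)$, and on $T\cap[e]$. These determine whether $G(R)\ne G(T)$, which happens exactly when $[e,e_v(R))$ contains some $j\in P$. Suppose it does, and take the least such $j$.

If $j=e$ or $j\in R$, then $j\in T$. Otherwise, the conditional probability that $j\in T$ is $\rho p/(1-\rho^2)\ge\rho/2$. Since $j\in T$ raises an alarm,
$$\Pr[G(R)\ne G(T)]\le2\alpha/\rho .$$
By symmetry the same bound holds with $S$ in place of $T$. Hence $\Pr[G(T)\ne G(S)]\le4\alpha/\rho$. Finally, $T$ and $S$ are independent, so
$$\max_\gamma\Pr[G(T)=\gamma]\ \ge\ \sum_\gamma\Pr[G(T)=\gamma]^2=\Pr[G(T)=G(S)].\qquad\square$$

**Algorithm.** Let $m=m_{2W}$ and $\varepsilon=\rho/(100m)$. Draw $\lceil CW\log n\rceil$ batches of $m$ traces, for a large constant $C$. Given $x_{\le i}$, the contest for $\{a,b\}$ is as follows.

- *Choose the Left Cut:* If $i<W$, set $s=0$. Otherwise choose a gap $x_{(s,s']}$ inside $x_{(i-W,i]}$.
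- *Test Guesses:* Consider every word $v$ obtained by appending at most $W$ letters to $x_{\le i}$. Accept $v$ if at most an $\varepsilon/2$ fraction of the traces raise an alarm.
- *Reconstruct:* For each accepted $v$, take from each trace the piece between the cuts made with $x_{\le s}$ and with $v$, and project it to $\{a,b\}$. Run $\mathcal A_{2W}$ on each batch and keep the most frequent output.
- *Compare:* If some output is a string longer than the projection of $x_{(s,i]}$, its first letter beyond that length wins.

**Lemma 4.** *If $x$ is $(D,W)$-separable and $\eta(D)\le\varepsilon/4$, the algorithm recovers $x$ with probability at least $0.99$. It uses $O(Wf(2W)\log n)$ traces.*

*Proof.* We analyze each contest with the true prefix $x_{\le i}$, which suffices by induction on $i$. There are at most $n^3(n+1)^W$ choices of $(i,a,b,v)$. By the Chernoff bound and a union bound, we may assume that every $v$ with $\alpha>\varepsilon$ is rejected and every $v$ with $\alpha\le\varepsilon/4$ is accepted.

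Consider a guess with $\alpha\le\varepsilon$, and take $\gamma$ from Lemma 3. Let $P_v$ consist of those of the first $\gamma$ positions of $P$ that exceed $s$. Then $w_v=x_{P_v}$ is a prefix of the projection of $x_{(s,n]}$.

By Lemmas 2 and 3, the projected piece equals $x_{T\cap P_v}$ except with probability
$$\eta(D)+4\varepsilon/\rho\le\frac1{20m}.$$
(When $s=0$, the left cut removes nothing and cannot fail.) The string $x_{T\cap P_v}$ is distributed exactly as a trace of $w_v$. So with probability at least $0.85$, a batch returns $w_v$, or $\bot$ if $|w_v|>2W$. By another Chernoff and union bound, we may assume that all the most frequent outputs are correct. Thus every declared winner is correct.

It remains to show that a winner is declared when $x_{i+1}\in\{a,b\}$. If $i+W>n$, take $v=x$, which never raises an alarm. Otherwise there is a gap $x_{(t,t']}$ inside $x_{(i,i+W]}$, and necessarily $t\ge i+1$. Take $v=x_{\le t}$. Applying Lemma 2 to $R$ gives
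$$t<e_v(T)\le e_v(R)\le t'$$
except with probability $\eta(D)$. Hence $\alpha\le\varepsilon/4$ and $\gamma=|P\cap[t]|$. In both cases $v$ is accepted, $i+1\in P_v$, and $|w_v|\le2W$. □

We now bring in the randomness of $x$. Call a substring *clean* if every letter occurs in it fewer than $k$ times.

**Lemma 5.** *If $x$ is $k$-wise independent, the following holds with probability at least $19/20$. For every $h\ge2$, every substring of length $22Lh^{k+2}$ contains a clean $h$-substring.*

*Proof.* Divide $x$ into consecutive blocks of length $h$. Any $k$ characters are all equal with probability $\sigma^{1-k}$. So the expected number of blocks that are not clean is at most $(n/h)h^k\sigma^{1-k}\le Lh^{k-1}$.

By Markov's inequality, this number exceeds $20Lh^{k+1}$ with probability at most $1/(20h^2)$. These probabilities sum over $h\ge2$ to less than $1/20$. A substring of length $22Lh^{k+2}$ contains more than $20Lh^{k+1}$ whole blocks. □

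*Proof of the upper bound in Theorem 2.* Assume the conclusion of Lemma 5. A clean $kd$-substring has more than $d$ distinct letters. Hence $\Lambda(d)\le22L(kd)^{k+2}$, and so $\eta(D)=O(Lq^{D/2})$.

Next, split a clean $2k^2D$-substring into $2k$ parts of length $kD$. At most $2(k-1)$ parts contain $a$ or $b$, and any other part is a gap. Thus $x$ is $(D,W)$-separable for $W=22L(2k^2D)^{k+2}$.

For this $W$ we have $\log(1/\varepsilon)=O(\log^4W)=O(\log^4L+\log^4D)$. Therefore $\eta(D)\le\varepsilon/4$ when $D=\lceil C'\log^4L\rceil$ for a large enough constant $C'$. Lemma 4 gives the bound with $N=2W$, and the total failure probability is at most $0.06$. □

### 3.3 Lower Bound

As in [11, Lemma 10], we hide a worst-case string in one block of $x$. The block can be much longer here, because a $k$-wise independent mask can be constant with much larger probability than a uniform one. We identify $[\sigma]$ with $\mathbb Z_\sigma$.

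**Lemma 6.** *Let $1\le B\le n$. Suppose some $k$-wise independent mask in $\mathbb Z_\sigma^B$ is a constant string with probability at least $B/n$. Then $g_k(n,p,\sigma)\ge f(B)$.*

*Proof.* Let $m<f(B)$. By the minimax theorem, there is a distribution $\pi$ on $\{0,1\}^B$ under which every algorithm using $m$ traces fails with probability more than $1/3$.

Form $x$ from $\lfloor n/B\rfloor$ blocks $z^j+w^j$, followed by uniform characters. Here the $z^j$ are copies of the mask, the $w^j$ are drawn from $\pi$, and everything is independent. Conditioned on the $w^j$, the blocks are independent and each is $k$-wise independent. Hence $x$ is $k$-wise independent.

Since $\lfloor n/B\rfloor B/n\ge1/2$, some mask is constant with probability at least $1-e^{-1/2}>0.39$. Let $z^j$ be the first constant mask. Reveal to the algorithm all the masks, all of $x$ outside block $j$, and the block boundaries in every trace. Its only information about $w^j\sim\pi$ is then $m$ traces of $w^j$ with the two letters renamed. So it fails with probability more than $0.39/3>1/10$. □

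The mask comes from the polynomial construction of Joffe [10].

**Lemma 7.** *There is a $k$-wise independent mask in $\mathbb Z_\sigma^B$ that is constant with probability at least $\sigma/(2\max\{\sigma,B\})^k$.*

*Proof.* Choose a prime $Q$ between $\max\{\sigma,B\}$ and twice that value. Evaluate a uniformly random polynomial of degree less than $k$ at $B$ distinct points of $\mathbb F_Q$. Keep the values in $\{0,\dots,\sigma-1\}$, and replace every other value by a fresh uniform letter. The result is $k$-wise independent over $\mathbb Z_\sigma$. With probability $\sigma/Q^k$, the polynomial is a constant less than $\sigma$. □

*Proof of the lower bound in Theorem 2.* Let $B$ be the argument of $f$ in the statement. We may assume $B\ge1$.

If $\sigma\ge n^{1/k}$, then $B\le\sigma$, and the probability in Lemma 7 is $2^{-k}\sigma^{1-k}\ge B/n$. Otherwise $B_0=(n\sigma)^{1/(k+1)}$ is at least $\max\{\sigma,B\}$, and the probability is at least $\sigma/(2B_0)^k=2^{-k}B_0/n\ge B/n$. In both cases Lemma 6 applies. □

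**Corollary 1.** *Fix $k\ge2$, $p\in(0,1)$, and $\varepsilon>0$. If $\sigma=\Omega(n^{1/(k-1)})$, then $g_k(n,p,\sigma)=\Theta(\log n)$. If $2\le\sigma\le n^{1/(k-1)-\varepsilon}$, then $g_k(n,p,\sigma)\ge n^{\Omega(\log\log n)}$.*

*Proof.* In the first case $L=O(1)$, so Theorem 2 gives $O(\log n)$. For the matching bound, let $x$ be uniform. With at most $\log n/(2\log(1/p))$ traces, some position is deleted from all of them with probability $1-o(1)$, and its letter can only be guessed.

In the second case, Theorem 2 gives $g_k\ge f(n^{\Omega(1)})$, and we apply Theorem 1. □

## 4 Small Alphabets

In this last section $k$ may grow with $n$, and implicit constants depend only on $p$.

**Theorem 3.** *Fix $p\in(0,1)$. Let $k\ge2$ and $\ell=n^{1/(\lfloor k/2\rfloor+1)}$.*

1. *For every $\sigma\ge2$, $\;g_k(n,p,\sigma)\ge f(\lfloor\ell/(18\sigma^3)\rfloor)$.*
2. *If $\sigma\ge\log^4n$ and $n$ is sufficiently large, then $g_k(n,p,\sigma)\le f(N)^{O(1)}$ for some $N=O(\ell\log^9n)$. For $p<1/2$, the bound improves to $O(Nf(N)^2)$.*

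### 4.1 Reduction to Short Strings

**Basic Idea.** To reach length $\ell$ we give up gaps and use a weaker property, namely that every long substring has many distinct letters.

**Lemma 8.** *If $x$ is $k$-wise independent and $\sigma\ge4d$, then $\Lambda(d)=O(\ell d^2\log n)$ with probability at least $19/20$.*

*Proof.* Let $r=\min\{\lfloor k/2\rfloor,\lceil\log n\rceil\}$ and $h=\lceil20rd^2n^{1/(r+1)}\rceil$, so that $h=O(\ell d^2\log n)$. Partition the alphabet into $4d$ classes, each of size at most $\sigma/(2d)$, and divide $x$ into blocks of length $h$.

Let $X$ count the characters from one class in one block. Its $2r$-th central moment is the same as under full independence. By symmetrization and Khintchine's inequality, this moment is at most $(rh)^r$.

If a block has at most $d$ distinct letters, some class has $X\ge h/d$, and hence $X-\mathbb EX\ge h/(2d)$. The probability that this happens in any block is at most
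$$\frac nh\cdot4d\cdot\Big(\frac{4rd^2}{h}\Big)^r\le n\Big(\frac{4rd^2}h\Big)^{r+1}\le\frac1{25}.$$
Otherwise $\Lambda(d)<2h$. □

Letters that have not appeared recently can therefore serve as markers on both sides of position $i$. The nearest marker may be deleted, and we cannot tell when this happens. We correct for it by giving signed weights to the surviving markers. Such weights are used in lossy population recovery [12], and a related extrapolation appears in [5]. We give an explicit version.

**Lemma 9.** *For every $\varepsilon\in(0,1)$ there is a finitely supported sequence $c_0,c_1,\dots$ such that the numbers*
$$\omega_h=\rho\sum_jc_j\binom hj\rho^jp^{h-j}$$
*satisfy $|\omega_0-1|+\sum_{h\ge1}|\omega_h|\le\varepsilon$. Moreover, $K=\sum_j|c_j|$ satisfies $1\le K\le(2/\varepsilon)^{O(1)}$, and $K=O(1)$ if $p<1/2$.*

*Proof.* Define $\sum_jc_ju^j=\sum_{l=0}^{J-1}(p(1-u))^l$, so that $1\le K\le\sum_{l<J}(2p)^l$. Put $u=\rho z/(1-pz)$ and $\psi(z)=p(1-u)=p(1-z)/(1-pz)$. Since $1-\psi=\rho/(1-pz)$,
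$$\sum_h\omega_hz^h=\frac{\rho}{1-pz}\sum_jc_ju^j=1-\psi(z)^J .$$
On the unit circle, $|1-pz|^2=\rho^2+p|1-z|^2$, and so $|\psi|\le\sqrt p$. By continuity, $|\psi|\le\lambda<1$ on a circle of some radius $z_0\in(1,1/p)$. By Cauchy's estimate, the absolute values of the coefficients of $\psi^J$ sum to at most $\lambda^J/(1-1/z_0)$. Thus $J=O(\log(2/\varepsilon))$ suffices. □

**Lemma 10.** *Let $\varepsilon=1/(20m_N)$, and take $K$ from Lemma 9. If $\Lambda(D+2)\le N$ and $\eta(D)\le\varepsilon/(2K^2)$, then $O(K^4f(N)^2(N+\log n))$ traces suffice to recover $x$ with probability at least $0.99$.*

*Proof.* We describe the contest for $\{a,b\}$ given $x_{\le i}$. Choose $s$ so that $x_{(s,i]}$ has exactly $D$ distinct letters, or set $s=0$ if this is impossible. Call a letter a *marker* if it is neither $a$ nor $b$ and does not occur in $x_{(s,i]}$. Extend $x$, and hence each trace, by infinitely many dummy markers on both sides.

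Let $\alpha_0>\alpha_1>\cdots$ be the marker positions that are at most $s$, and let $\beta_0<\beta_1<\cdots$ be those greater than $i$. Let $w^{h,h'}$ be the projection to $\{a,b\}$ of the substring strictly between $\alpha_h$ and $\beta_{h'}$.

The substring between $\alpha_0$ and $\beta_0$ has at most $D+2$ distinct letters, so $|w^{0,0}|\le N$. It contains position $i+1$ whenever $x_{i+1}\in\{a,b\}$, and $\alpha_0$ is known. So it suffices to recover $w^{0,0}$.

Cut a trace with $x_{\le s}$. Let $y^{j,l}$ be the projection of the piece between the $(j+1)$-th marker to the left of the cut and the $(l+1)$-th marker to its right. For a function $\varphi:\{a,b\}^*\to[0,1]$, define
$$\Phi=\sum_{j,l}c_jc_l\,\varphi(y^{j,l}),\qquad\text{so that }|\Phi|\le K^2 .$$
Let $\Phi^*$ be the same statistic with surviving markers counted outward from the interval $(s,i]$ itself. If $s=0$, then $\Phi=\Phi^*$. Otherwise Lemma 2 shows that they agree except with probability $\eta(D)$. Hence $|\mathbb E\Phi-\mathbb E\Phi^*|\le\varepsilon$.

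The marker at $\alpha_h$ is the $(j+1)$-th survivor on the left with probability $\rho\binom hj\rho^jp^{h-j}$, and similarly on the right. The left markers, the right markers, and the letters $a,b$ are deleted independently. Writing $\operatorname{Tr}(w)$ for a trace of $w$, we get
$$\mathbb E\Phi^*=\sum_{h,h'}\omega_h\omega_{h'}\,\mathbb E\varphi(\operatorname{Tr}(w^{h,h'})).$$
By Lemma 9, this is within $2\varepsilon+\varepsilon^2\le3\varepsilon$ of $\mathbb E\varphi(\operatorname{Tr}(w^{0,0}))$.

For each pair of distinct candidates of length at most $N$, Lemma 1 provides a function $\varphi$ whose two expectations differ by at least $16\varepsilon$. Over all contests, we need at most $n^34^{N+1}$ such functions. By Hoeffding's inequality, with $O(K^4\varepsilon^{-2}(N+\log n))$ traces we may assume that every empirical mean of $\Phi$ is within $\varepsilon$ of its expectation. Then $w^{0,0}$ is the only candidate whose expectations are all within $5\varepsilon$ of the empirical means. □

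*Proof of Theorem 3, part 2.* Take $D=\lfloor\frac14\log^4n\rfloor-2$. By Lemma 8, with probability at least $19/20$ we have $\Lambda(D+2)\le N$, where $N=\min\{n,\lceil C\ell\log^9n\rceil\}$ for a constant $C$.

Since $\Lambda(d)\le n$, we have $\eta(D)\le nq^D/(1-q)=\exp(-\Omega(\log^4n))$. On the other hand, $\log(2K^2/\varepsilon)=O(\log f(n))=o(\log^4n)$. So Lemma 10 applies for large $n$. Both bounds follow from Lemma 9, because $\log n\le N=O(f(N))$. □

### 4.2 Lower Bound

For small alphabets there are better masks than polynomials. The largest probability that $k$-wise independent bits are all one was studied by Benjamini, Gurel-Gurevich, and Peled [2] and by Peled, Yadin, and Yehudayoff [16]. We need only a crude estimate of this kind, and include a proof.

We use the following standard consequence of hypercontractivity [13, Chapter 10]. If $F$ is a polynomial of degree at most $k$ in independent bits of mean $1/\sigma$, then $\|F\|_2\le(3\sqrt\sigma)^k\|F\|_1$.

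**Lemma 11.** *Let $r=\lfloor k/2\rfloor$. There is a $k$-wise independent mask in $\mathbb Z_\sigma^B$ that is constant with probability at least $(9\sigma^3)^{-(r+1)}(B+1)^{-r}$.*

*Proof.* It suffices to find $B$ bits of mean $1/\sigma$, any $k$ of them independent, that are all one with this probability. We then put the letter $0$ where the bit is one, and a fresh uniform nonzero letter elsewhere.

By linear programming duality, the largest possible probability equals the minimum of $\mathbb EF$ over polynomials $F$ of degree at most $k$ with $F\ge0$ on $\{0,1\}^B$ and $F(\mathbf 1)\ge1$. The expectation here is under full independence.

Expand such an $F$ in the orthonormal product basis $\chi_S$, for which
$$\chi_S(\mathbf 1)=(\sigma-1)^{|S|/2},\qquad\chi_S(\mathbf 0)=(-1)^{|S|}(\sigma-1)^{-|S|/2}.$$
Since $F(\mathbf 0)\ge0$,
$$1\le F(\mathbf 1)+(\sigma-1)^kF(\mathbf 0)=\sum_{|S|\le k}\hat F(S)\big(\chi_S(\mathbf 1)+(\sigma-1)^k\chi_S(\mathbf 0)\big).$$
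The factor in parentheses is at most $2\sigma^k$ in absolute value, and it vanishes when $|S|=k$ is odd. So only sets with $|S|\le2r$ contribute, and there are at most $(B+1)^{2r}$ of them. By Cauchy–Schwarz and hypercontractivity,
$$1\le2\sigma^k(B+1)^r\|F\|_2\le2(3\sigma^{3/2})^k(B+1)^r\,\mathbb EF .$$
Finally, $2(3\sigma^{3/2})^k\le(9\sigma^3)^{r+1}$ because $k\le2r+1$. □

*Proof of Theorem 3, part 1.* Let $B=\lfloor\ell/(18\sigma^3)\rfloor$, and assume $B\ge1$. Then
$$(9\sigma^3)^{r+1}(B+1)^rB\le(18\sigma^3B)^{r+1}\le n .$$
So the mask of Lemma 11 is constant with probability at least $B/n$. Lemma 6, whose proof does not need $k$ to be constant, gives the result. □

**Corollary 2.** *Fix $p\in(0,1)$ and $\varepsilon\in(0,1/3)$. Let $k\ge2$ and $2\le\sigma\le\operatorname{polylog}n$.*

1. *If $k=o(\log\log n)$, then $g_k(n,p,\sigma)=n^{\omega(1)}$.*
2. *If $k\le\log^{1/2-\varepsilon}n$, then $g_k(n,p,\sigma)\ge\exp(\Omega(\log^{1/2+\varepsilon}n))$.*
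3. *If $k\ge\log^{2/3+\varepsilon}n$ and $\sigma\ge\log^4n$, then $g_k(n,p,\sigma)=n^{o(1)}$.*

*Proof.* In the first two cases, Theorem 3 gives $g_k\ge f(B)$ with $\log B=\Omega(\log n/k)$. By Theorem 1, $\log g_k=\Omega(\log n\log\log n/k)$. In the third case $\log N=O(\log^{1/3-\varepsilon}n)$, so Theorem 1 gives $\log f(N)=o(\log n)$. □
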